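# The Exact Shattering Coefficient of Convex Polygon Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of Statistical Learning Theory depend on the Shattering coefficient, the largest number of labelings that a class of classifiers induces on $n$ points. For a single hyperplane it is given by Cover's formula. We prove that for intersections of $p$ half-planes it is exactly $2\sum_{i=0}^{2p}\binom{n-1}{i}$, for all $n$ and $p$. Thus $p$ lines in the plane count as one hyperplane in dimension $2p$. For $p\ge2$, only samples in convex position attain this value. On every sample in general position, the number of labelings is within a factor of two of the number of subsets in convex position with at most $2p$ points. We also find the leading constant for samples drawn from any density, and show that the corresponding identity fails in every other dimension.

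**Index Terms:** Shattering coefficient, growth function, intersections of half-planes, convex position.

## 1 Introduction

Statistical Learning Theory bounds the divergence between the empirical risk and the actual risk by means of the Shattering coefficient $\mathcal N(F,n)$ of the class $F$ [2]. In the form used by de Mello, Ponti and Ferreira [1], the bound reads

$$P\Big(\sup_{f\in F}|R_{\rm emp}(f)-R(f)|>\epsilon\Big)\le 2\,\mathcal N(F,2n)\exp(-n\epsilon^2/4).\tag{1}$$

Here $\mathcal N(F,n)$ is the maximum, over $n$-point samples $X$, of the number $\mathcal N(F,X)$ of labelings that $F$ induces on $X$.

Exact values of this coefficient are rare. The classical one is that of a hyperplane in $\mathbb R^h$, which induces

$$C(n,h)=2\sum_{i=0}^{h}\binom{n-1}{i}\tag{2}$$

labelings on every sample in general position [3].

For $p$ hyperplanes, the expression $2\sum_{i=0}^{h}\binom{n-1}{i}^p$ is proposed in [1] and applied to networks with $p$ neurons. It cannot be the exact number of binary labelings, since it equals $12>2^3$ for $h=p=2$ and $n=3$. It does raise a natural question: *is there an exact formula for several hyperplanes, and how does the count depend on the sample?*

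We answer this question in the plane for the most basic way of combining hyperplanes. Let $F_p$ be the class of classifiers whose positive region is an intersection of $p$ closed half-planes. The half-planes may repeat, and the region may be unbounded. Equivalently, $F_p$ is a network of $p$ threshold neurons followed by an AND gate. By complementation, all counts are the same for an OR gate.

Section 2 proves the exact formula and an estimate for individual samples. Section 3 discusses random samples, sample sizes and other dimensions. Section 4 concludes, and the Appendix contains the proof for random samples.

## 2 Shattering coefficient

A planar set is in *general position* if no three of its points are collinear. It is in *convex position* if none of its points lies in the convex hull of the others. Let $g_k(X)$ be the number of $k$-point subsets of $X$ in convex position, with $g_0(X)=1$.

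**Theorem 1.** *For all $n,p\ge1$,*

$$\mathcal N(F_p,n)=2\sum_{i=0}^{2p}\binom{n-1}{i}=2\sum_{j=0}^{p}\binom{n}{2j}.\tag{3}$$

*For $p\ge2$, a sample attains this value if and only if it is in convex position.*

**Theorem 2.** *For every nonempty sample $X$ in general position and every $p\ge1$,*

$$\sum_{k=0}^{2p}g_k(X)\;\le\;\mathcal N(F_p,X)\;\le\;g_{2p}(X)+\sum_{k=0}^{2p}g_k(X).\tag{4}$$

For example, one line induces $14$ labelings on any four points in general position. Two lines induce $16$ on a convex quadrilateral, but only $15$ on a triangle with an interior point.

Two upper bounds are standard. The VC dimension of $F_p$ is $2p+1$ [4], so Sauer's lemma [5] gives $\sum_{i\le 2p+1}\binom ni$, whose degree is too large by one. Counting unordered $p$-tuples of half-planes gives about $n^{2p}/p!$, whereas (3) is asymptotic to $2n^{2p}/(2p)!$.

The closest result we know is due to Kowalczyk [6]. He showed that multilayer networks with $p$ threshold units in the first layer induce exactly $C(n,hp)$ labelings on a set of samples of positive measure. He also observed that this is not their maximum when $h$ and $p$ are large. The content of Theorem 1 is the upper bound over all samples.

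Our proofs use a greedy walk along tangent lines, which is known from algorithms for polygonal separation [7]. They describe a classifier by a few sample points, as in sample compression [8]. The exact value comes from a double count of these descriptions.

**The greedy walk.** We identify a labeling with its set of positive points. Let $X$ be in general position. Let $S$ be a nonempty proper subset of $X$ that is cut out by some number of half-planes, and let $\tau(S)$ be the least such number.

For $\theta\in\mathbb R$, put $u_\theta=(\cos\theta,\sin\theta)$ and $v_\theta=(-\sin\theta,\cos\theta)$. Let $\ell_\theta$ be the supporting line of $S$ with outer normal $u_\theta$. We direct it along $v_\theta$, so that $S$ lies weakly to its left.

A point $b\in X\setminus S$ lies strictly to the right of $\ell_\theta$ exactly when $\langle b-s,u_\theta\rangle>0$ for all $s\in S$. Since $b\notin\operatorname{conv}S$, these angles form a nonempty interval $(\alpha,\beta)$ of length at most $\pi$, together with its translates by multiples of $2\pi$. We call $(\alpha,\beta]$ and its translates the *windows* of $b$. The right endpoint of a window is an *end*.

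Both $\ell_\alpha$ and $\ell_\beta$ contain $b$. By general position, $\ell_\beta$ contains exactly one other point of $X$, namely a point $a\in S$. The function $\langle b-a,u_\theta\rangle$ decreases through zero at $\beta$, and the derivative of $u_\theta$ is $v_\theta$. Hence

$$b=a-c\,v_\beta\quad\text{for some }c>0.\tag{5}$$

We say that $\ell_\beta$ *runs from $b$ to $a$*. In particular, an end determines its window.

Let $\varphi(t)$ be the smallest end of a window contained in $(t,\infty)$. The map $\varphi$ is nondecreasing, and it satisfies $\varphi(t)>t$ and $\varphi(t+2\pi)=\varphi(t)+2\pi$. Moreover,

$$(t,t')\text{ contains no window}\iff t'\le\varphi(t).\tag{6}$$

**Lemma 1.** *We have $\tau(S)\le j$ if and only if $\varphi^j(t)\ge t+2\pi$ for some $t$.*

*Proof.* If some half-planes cut out $S$, then their normal angles, extended $2\pi$-periodically, meet every window. Conversely, suppose that finitely many angles, so extended, meet every window. After a small decrease they meet the interior of every window, and the corresponding supporting half-planes cut out $S$.

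By (6), angles $t_1<\dots<t_m<t_{m+1}=t_1+2\pi$ meet every window in this sense exactly when $t_{i+1}\le\varphi(t_i)$ for all $i$. For $m\le j$, this implies $\varphi^j(t_1)\ge t_1+2\pi$. In the other direction, take those iterates $t,\varphi(t),\varphi^2(t),\dots$ that lie below $t+2\pi$. ∎

Let $\theta_1$ be either an end, or an angle for which $\ell_{\theta_1}$ contains only one point of $X$. Put $\theta_{i+1}=\varphi(\theta_i)$, and define the *length* $j$ of this walk by

$$\theta_j<\theta_1+2\pi\le\theta_{j+1}.$$

Let $a_i$ be the unique point of $S$ on $\ell_{\theta_i}$. Whenever $\theta_i$ is an end, and in particular for $i\ge2$, let $\ell_{\theta_i}$ run from $b_i$ to $a_i$. Put

$$Q=\{a_1,b_2,a_2,\dots,b_j,a_j\}.$$

Edges of convex polygons are directed counterclockwise, and a segment counts as a polygon with two edges.

**Lemma 2.**

(a) *The set $S$ consists of $a_1,\dots,a_j$ and the points of $X$ strictly to the left of all of $\ell_{\theta_1},\dots,\ell_{\theta_j}$.*

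(b) *Each of these lines supports $Q$, and $Q$ is in convex position. The list $a_1,b_2,a_2,\dots,b_j,a_j$ goes once around $Q$ counterclockwise. Its terms are distinct, except that the last may equal the first.*

*Proof.* By (6), every point of $X\setminus S$ has a window containing some $\theta_i$ with $i\le j$. That point lies weakly to the right of $\ell_{\theta_i}$. Since $a_i$ is the only point of $S$ on this line, (a) follows.

For $2\le i\le j$, the window of $b_i$ that ends at $\theta_i$ is contained in $(\theta_{i-1},\theta_i]$. Thus none of $\theta_1,\dots,\theta_j$ is interior to a window of $b_i$, and $b_i$ is weakly to the left of all $j$ lines. So these lines support $Q$, and $b_ia_i$ is an edge of $\operatorname{conv}Q$ with normal angle $\theta_i$.

If $\theta_1$ is an end, then $b_1\notin Q$, because $\theta_2,\dots,\theta_j$ are not congruent to $\theta_1$ modulo $2\pi$. In either case $a_1$ is the only point of $Q$ on $\ell_{\theta_1}$. Hence every point of $Q$ is a vertex.

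As the normal angle increases from $\theta_1$ to $\theta_1+2\pi$, the supporting line of $Q$ travels once around the boundary, from $a_1$ back to $a_1$. It meets the edges $b_2a_2,\dots,b_ja_j$ in this order. Consecutive terms of the list differ, because they alternate between $S$ and its complement. This proves (b). ∎

Now let $j=\tau(S)\ge2$. Call an end $\theta$ a *start* if $\varphi^j(\theta)\ge\theta+2\pi$. If this inequality holds at some $t$, it also holds at the end $\varphi(t)$. So starts exist by Lemma 1, and $\varphi$ maps starts to starts.

Since $\tau(S)>j-1$, Lemma 1 also shows that the walk from any start has length exactly $j$. Call the start *proper* if $a_j\ne a_1$.

**Lemma 3.** *If $|S|\ge2$ and $\tau(S)=j\ge2$, there are at least $j$ proper starts modulo $2\pi$.*

*Proof.* Let $A$ be the nonempty set of points of $S$ that lie on $\ell_\theta$ for some start $\theta$. Fix $a\in A$. Since $|S|\ge2$, the angles $\theta$ with $a\in\ell_\theta$ form a closed interval $I$ of length at most $\pi$, together with its translates. We claim that the smallest start $\theta_1$ in $I$ is proper.

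Suppose that $a_j=a_1=a$. Then $\theta_j$ lies in $I$ or in $I+2\pi$. In the second case, $\theta_j-2\pi$ is a start in $I$ smaller than $\theta_1$, which is impossible.

In the first case $\theta_2\in I$, so $a_2=a$ and $0<\theta_2-\theta_1\le\pi$. By (5),

$$\langle b_2-a,u_{\theta_1}\rangle=c\sin(\theta_2-\theta_1)\quad\text{with }c>0.$$

The left side is nonpositive by Lemma 2(b), so $\theta_2-\theta_1=\pi$. Then $b_1,a,b_2$ are three distinct collinear points, a contradiction. This proves the claim.

Different points of $A$ give different proper starts, so there are at least $|A|$ of them. For any proper start, the points $a_1,\dots,a_j$ are distinct by Lemma 2(b), and they all belong to $A$. Hence $|A|\ge j$. ∎

*Proof of Theorem 1.* The two sums in (3) agree by Pascal's rule. The case $p=1$ is (2), so let $p\ge2$.

Suppose first that $X$ is in convex position. Exactly $2\binom n{2j}$ labelings change value $2j$ times around the polygon. For $j\ge1$, the negative points of such a labeling form $j$ arcs, and one half-plane removes each arc. The two constant labelings are also induced. So $\mathcal N(F_p,X)$ is at least the value in (3).

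If $n\le5$, this value is $2^n$. A sample not in convex position misses the labeling whose only negative point lies in the hull of the others. This settles $n\le5$, so assume $n\ge6$.

Let $X$ be in general position, and fix $j\ge2$. Let $s_j$ be the number of sets $S$ with $\tau(S)=j$ and $|S|\ge2$. To each such $S$ and each of its proper starts, assign the set $T=Q\cup\{b_1\}$ and the pair $(b_1,a_1)$. By Lemma 2 and its proof, $T$ has exactly $2j$ points and $b_1a_1$ is an edge of $\operatorname{conv}T$.

This assignment is injective. Indeed, reading $T\setminus\{b_1\}$ counterclockwise from $a_1$ recovers every $a_i$ and $b_i$. These give the directed lines, hence the start modulo $2\pi$, and hence $S$ by Lemma 2(a).

The hull of $T$ has $2j$ edges if $T$ is in convex position, and at most $2j-1$ otherwise. Put $\bar g_k=\binom nk-g_k(X)$. Lemma 3 now gives

$$j\,s_j\le 2j\binom{n}{2j}-\bar g_{2j}.\tag{7}$$

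It remains to count the one-point sets. A vertex of $\operatorname{conv}X$ has $\tau=1$. Each of the $m$ interior points has $\tau=2$, since a thin strip isolates it.

An interior point $x$ lies in some triangle spanned by three other points. For each of the remaining $n-4$ points $z$, it also lies in a triangle spanned by $z$ and two vertices of the first triangle. To find these vertices, follow the ray from $z$ through $x$ until it leaves the first triangle. Therefore $\bar g_4\ge(n-3)m\ge3m$.

By (2), the constant labelings and the sets with $\tau=1$ number $2+2\binom n2$. Together with (7), this gives

$$\mathcal N(F_p,X)=2+2\binom n2+m+\sum_{j=2}^{p}s_j\le2\sum_{j=0}^{p}\binom n{2j}-\frac m2.\tag{8}$$

Finally, let $X$ be arbitrary. Every induced labeling can be induced with no sample point on a boundary line, so it survives a small perturbation of $X$. Perturbing into general position proves the upper bound. If some point lies in the hull of the others, the perturbation can be chosen to make it an interior point. Then $m\ge1$, and (8) shows that the maximum is not attained. ∎

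For Theorem 2, define a *frame* to be a convex $2p$-gon with vertices in $X$, together with one of its two sets of alternate edges $b_1a_1,\dots,b_pa_p$. There are $2g_{2p}(X)$ frames. The *set of the frame* consists of $a_1,\dots,a_p$ and the points of $X$ strictly to the left of all the lines $b_ia_i$.

*Proof of Theorem 2.* We begin with the upper bound. Rotate $X$ so that its points have distinct first coordinates. For each nonconstant labeling $S$ with $\tau(S)\le p$, we distinguish two cases.

*Case 1: $\varphi^p(0)\ge2\pi$.* The walk from $\theta_1=0$ has length at most $p$, so $Q$ is in convex position and $1\le|Q|\le2p-1$.

The set $Q$ determines $S$. Its rightmost point is $a_1$, and $\ell_0$ is the vertical line through $a_1$. The list in Lemma 2(b) is the counterclockwise reading of $Q$ from $a_1$, followed by $a_1$ again if $|Q|$ is even. Lemma 2(a) then gives $S$.

The set consisting of the rightmost point of $X$ never occurs as $Q$, since it would give $S=X$. The empty set does not occur either. Thus Case 1 and the two constant labelings together account for at most $\sum_{k=0}^{2p-1}g_k(X)$ labelings.

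*Case 2: $\varphi^p(0)<2\pi$.* We use the classical argument for finding a periodic point of a monotone circle map. Put $\psi=\varphi^p-2\pi$. By Lemma 1 and periodicity, there is $t\le0$ with $\psi(t)\ge t$. Since $\psi(0)<0$,

$$t\le\psi(t)\le\psi^2(t)\le\dots\le0.$$

All terms after the first are ends, and the ends form a discrete set. So the sequence stabilizes at an end $\theta_1$, whose walk satisfies $\theta_{p+1}=\theta_1+2\pi$.

Now $b_1$ has a window inside $(\theta_p,\theta_1+2\pi]$, so it too lies weakly to the left of all $p$ lines. Hence $b_1a_1,\dots,b_pa_p$ are distinct edges of the hull of their endpoints. They are pairwise disjoint, because their heads lie in $S$ and their tails do not. They therefore form a frame, whose set is $S$ by Lemma 2(a). Case 2 thus accounts for at most $2g_{2p}(X)$ labelings, which proves the upper bound.

For the lower bound we use the reverse Sauer inequality [9]. A family $\mathcal A\subseteq2^X$ *strongly shatters* $T$ if there is $B\subseteq X\setminus T$ such that $B\cup U\in\mathcal A$ for every $U\subseteq T$. The inequality states that $\mathcal A$ strongly shatters at most $|\mathcal A|$ sets.

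Let $T\subseteq X$ be in convex position with $|T|\le2p$. Take the lines through $\lfloor|T|/2\rfloor$ disjoint edges of its hull. If a vertex remains, add a supporting line through it that contains no other point of $X$. This uses at most $p$ lines.

Each point of $T$ lies on one line and strictly on the inner side of the others. No other point of $X$ lies on any of the lines. Small independent motions of the lines now label $T$ arbitrarily and change no other label. So every such $T$ is strongly shattered. ∎

## 3 Discussion

**Random labels.** Label any $n$ planar points by independent fair coins. By Theorem 1, the probability that $p$ half-planes fit the labels is at most

$$P\big(\mathrm{Bin}(n-1,\tfrac12)\le2p\big),$$

with equality in convex position. This probability is $1/2$ at $n=4p+2$. Cover's capacity of two points per parameter is therefore attained by polygons, and no sample exceeds it.

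**Random samples.** Let $X_n$ consist of $n$ independent points from a distribution $\mu$ that gives measure zero to every line. Let $q_k$ be the probability that $k$ such points are in convex position. Taking expectations in (4) gives

$$\sum_{k=0}^{2p}\binom nk q_k\le\mathbb E\,\mathcal N(F_p,X_n)\le2\sum_{k=0}^{2p}\binom nk q_k.$$

So the annealed entropy $\log\mathbb E\,\mathcal N(F_p,X_n)$ is determined to within $\log2$, for all $n$, $p$ and $\mu$. For the uniform distribution on a square this is explicit, since Valtr [10] proved that $q_k=\big(\binom{2k-2}{k-1}/k!\big)^2$ for $k\ge1$.

When $\mu$ has a density, the upper estimate is asymptotically exact.

**Theorem 3.** *If $\mu$ has a density and $p$ is fixed, then $\mathbb E\,|\mathcal N(F_p,X_n)-2g_{2p}(X_n)|=o(n^{2p})$. In particular,*

$$\frac{\mathbb E\,\mathcal N(F_p,X_n)}{\mathcal N(F_p,n)}\longrightarrow q_{2p}\qquad(n\to\infty).$$

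The proof is in the Appendix. For two lines, the limit is the probability in Sylvester's four-point problem, which is $25/36$ for a square. By a theorem of Scheinerman and Wilf [11], its infimum over uniform distributions on open sets of finite area is $\lim\overline{\mathrm{cr}}(K_n)/\binom n4$. Here $\overline{\mathrm{cr}}(K_n)$ is the rectilinear crossing number of the complete graph.

**The smallest count.** Unlike (2), the count varies greatly among samples in general position. Every $4^k$ such points contain $k$ points in convex position [12]. Averaging over subsets of size $16^p$ gives $g_{2p}(X)\ge(n/16^p)^{2p}$ for $n\ge16^p$.

On the other hand, for $p\ge3$ there are $M=2^{p-2}$ points in general position with no $p$ in convex position [13]. Replace each of them by a tiny generic cluster of at most $\lceil n/M\rceil$ points. A subset in convex position meets fewer than $p$ clusters, so for large $n$

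$$g_{2p}(X)\le M^p\binom{p\lceil n/M\rceil}{2p}\le2^{-p^2+O(p)}n^{2p}.$$

By Theorem 2, the smallest count in general position is therefore $2^{-\Theta(p^2)}n^{2p}$, for large $p$ and for $n$ large in terms of $p$. The largest count is $2^{-\Theta(p\log p)}n^{2p}$.

**Sample sizes.** Take the parameters of the example in [1], namely $p=16$, $\epsilon=0.05$ and failure probability $0.01$, but with planar inputs. Solving (1) numerically gives the following sizes.

| Value used for $\mathcal N(F_{16},2n)$ | Required $n$ |
|---|---|
| Unordered tuples of half-planes | $6.83\times10^5$ |
| Sauer's lemma | $6.13\times10^5$ |
| Theorem 1 | $5.95\times10^5$ |

The gain is modest, since (1) depends on the coefficient only through its logarithm. No distribution-free estimate of the coefficient can lower the last entry.

**Other dimensions.** Theorem 1 says that $\mathcal N(F_p,n)=C(n,2p)$. This is special to the plane.

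**Proposition 4.** *Intersections of $p$ half-spaces in $\mathbb R^h$ have Shattering coefficient $C(n,hp)$ for all $n$ and $p$ if and only if $h=2$.*

*Proof.* The identity would make the VC dimension equal to $hp+1$. This is false for $h=1$ and $p=2$, since intervals do not shatter three points. For $h\ge4$, the VC dimension is $\Omega(hp\log p)$ [14], so it is false for large $p$.

For $h=3$ we shatter $20>3\cdot6+1$ points with six half-spaces. Lower bounds of this kind were also studied in [15]. Delete two opposite vertices of a regular icosahedron inscribed in a sphere. The other ten have a cyclic order in which every three consecutive vertices form a face.

A proper subset of these ten vertices omits one of them, and the other nine split into three faces. Any subset of a face is cut off by a spherical cap containing no other vertex of the icosahedron. Stereographic projection from a deleted vertex turns these caps into discs. We obtain ten planar points, each subset of which is cut out by a union of at most three discs. For the full set, one large disc suffices.

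Two distant copies of this configuration are shattered by unions of six discs. The map $x\mapsto(x,\|x\|^2)$ turns discs into half-spaces, and complementation turns unions into intersections. ∎

## 4 Conclusions

Intersections of $p$ half-planes have the same Shattering coefficient as one hyperplane in dimension $2p$. Cover's formula thus survives as a maximum, although it no longer holds for every sample in general position. The count on a given sample is governed by its convex polygons with at most $2p$ vertices. We have not determined the exact coefficient in dimension three or higher, for other output gates, or for polygons that are required to be bounded.

## Appendix: Proof of Theorem 3

The case $p=1$ follows from (2), so let $p\ge2$. The sample is almost surely in general position, and Theorem 2 gives $\mathcal N(F_p,X_n)\le2g_{2p}(X_n)+O(n^{2p-1})$.

The set of every frame is induced by $F_p$, after small motions of its lines. Say that a frame *collides* if another frame has the same set. It suffices to show that the expected number of colliding frames is $o(n^{2p})$.

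**A collision needs a sample point near a corner.** Take a frame with set $S$. List the normal angles of its edges $b_ia_i$ as an increasing sequence $(\theta_i)_{i\in\mathbb Z}$ with $\theta_{i+p}=\theta_i+2\pi$. Each $\theta_i$ is the end of a window $W_i$ of $b_i$. Since $b_i$ is strictly to the left of the other lines, $W_i\subseteq(\theta_{i-1},\theta_i]$.

The angles $\theta_i$ meet every window, because each point outside $S$ either is some $b_i$ or lies strictly to the right of some line.

Suppose that a second frame, with data $\theta_i'$, $b_i'$ and $W_i'$, has the same set. Its angles also meet every window, so we can index them with $\theta_i'\in W_i$. An end determines its edge and the frames differ, so $\theta_i'<\theta_i$ for some $i$. The window

$$W_i'\subseteq(\theta_{i-1}',\theta_i']\subseteq(\theta_{i-2},\theta_i)$$

must then contain $\theta_{i-1}$. Its left endpoint therefore lies in $[\theta'_{i-1},\theta_{i-1})\subseteq W_{i-1}$. Hence $b_i'\in\ell_\alpha\cap\ell_\beta$ for some $\alpha\in W_{i-1}$ and $\beta\in W_i$.

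For $\theta\in W_k$, the line $\ell_\theta$ meets the segment $b_ka_k$ and makes an angle of at most $|W_k|$ with it. Suppose that consecutive lines of the frame are not parallel, and put $z_k=\ell_{\theta_{k-1}}\cap\ell_{\theta_k}$. If $\eta$ is small and every $W_k$ has length at most $\eta$, then a collision requires a sample point within distance $K\eta$ of some $z_k$. The constant $K$ depends only on the frame.

**This event is unlikely.** Condition on the first $2p$ sample points being in convex position, and fix their locations and one of their two frames. Almost surely no two of its lines are parallel. Put $\eta=n^{-2/3}$, and consider the sectors

$$\Sigma_k=\{b_k-s\,v_\theta:\ 0<s<r,\ \theta_k-\eta<\theta<\theta_k\}.$$

Choose a rational $r>0$ so small that they lie strictly to the left of all the lines of the frame. If $\Sigma_k$ contains a sample point $x$, then $x\in S$ and $\langle b_k-x,u_\theta\rangle=0$ for some $\theta\in(\theta_k-\eta,\theta_k)$. This forces $|W_k|\le\eta$.

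Let $f$ be the density of $\mu$. For almost every frame,

$$\lim_{\eta\to0}\frac{\mu(\Sigma_k)}{\eta}=\int_0^r f(b_k-s\,v_{\theta_k})\,s\,ds>0.$$

The equality holds for each fixed $b_k$ and rational $r$, and almost every angle, by Lebesgue's differentiation theorem. The positivity holds for each fixed angle and almost every $b_k$ with $f(b_k)>0$, by the one-dimensional density theorem. The pair consisting of $b_k$ and its angle has a density, so Fubini's theorem gives both statements almost surely.

Each $z_k$ also has an absolutely continuous distribution, since translating the frame translates $z_k$. So it is almost surely a Lebesgue point of $f$, and the disc of radius $K\eta$ around it has measure $O(\eta^2)$. For large $n$ this disc contains no vertex of the frame, because no vertex lies on two of its lines.

Consequently, for almost every frame there is $c>0$ such that, for large $n$, the conditional probability of a collision is at most

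$$p(1-c\eta)^{n-2p}+O(n\eta^2).$$

This tends to zero. By dominated convergence and the symmetry of the sample, the expected number of colliding frames is $o\big(\binom n{2p}\big)$.

The stated limit follows because $\mathbb E\,g_{2p}(X_n)=q_{2p}\binom n{2p}$, while $\mathcal N(F_p,n)\sim2\binom n{2p}$ by Theorem 1. ∎
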